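# Universal Šidák Corrections for Adaptive Filtering Procedures with FWER Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive filtering gains power in replicability analysis by estimating the multiplicity from the same $p$-values that it tests. Tran (2026) showed that the Bonferroni corrections in the AdaFilter procedure can be replaced by Šidák corrections. We ask whether such a replacement is always legitimate, and show that it is. For any family of monotone hypotheses and any monotone data-dependent multiplicity count, the Šidák version controls the family-wise error rate (FWER) at all levels under independence if and only if the Bonferroni version does. The proof rests on a local form of Šidák's inequality for arbitrary rejection regions. We then show that one count, the number of pivotal $p$-values, is valid for every such family, including hypotheses that share $p$-values, and that it satisfies an oracle inequality. It reduces to AdaFilter for disjoint features and can be far more powerful for overlapping ones. As a by-product, single-step AdaFilter identifies the studies in which a signal replicates at no additional cost.

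## 1 Introduction

A replicability analysis looks for signals that are present in several studies. Suppose that $m$ features are examined in $n$ studies, and let $P_{ij}$ be a valid $p$-value for the base null hypothesis $H_{ij}$ that feature $i$ has no signal in study $j$. Write $[m]:=\{1,\dots,m\}$. For $u\in\{2,\dots,n\}$, the partial conjunction (PC) null $H_i^{u/n}$ of Benjamini and Heller (2008) states that fewer than $u$ of $H_{i1},\dots,H_{in}$ are false. The FWER is the probability of rejecting at least one true null.

Correcting for all $m$ features is very conservative when signals are sparse. The AdaFilter framework of Wang et al. (2022) corrects only for the number $N$ of features that already have $u-1$ small $p$-values. It applies one Bonferroni correction within features and another across them. Tran (2026) proved that, under independence, both can be replaced by the correction of Šidák (1967). The two Šidák corrections compose into one:
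$$
1-\big\{(1-P_{i(u)})^{n-u+1}\big\}^{N}=1-(1-P_{i(u)})^{(n-u+1)N},
$$
where $P_{i(u)}$ is the $u$th smallest $p$-value of feature $i$. This raises two questions. Can every valid data-dependent Bonferroni count be used as a Šidák exponent? And what does the exponent $(n-u+1)N$ count?

The first question is not settled by the usual product argument. A data-dependent count makes the rejection region non-monotone, since a small $p$-value for one feature can prevent the rejection of another. Nor can every Bonferroni-type procedure be improved in this way. Hochberg's (1988) procedure for two hypotheses is valid under independence. If its critical value $\alpha/2$ is replaced by $c=1-\sqrt{1-\alpha}$, its FWER under two independent uniform nulls becomes $\alpha+(\alpha-c)^2$.

Existing guarantees for filtering rely on particular structures. Wang et al. (2022) and Tran (2026) use a conditional validity property of each feature together with independence across features. Bogomolov and Heller (2018) select in one of two studies and test in the other, and Yu and Guo (2026) require validity conditional on separate screening statistics. For $n=u=2$, Djordjilović et al. (2022) show that filtering at a fixed threshold can violate FWER control, and they compare AdaFilter with an oracle through approximations and simulation. Liu and Lin (2026) sharpen the error estimate for PC nulls, with asymptotic false discovery rate guarantees. We are not aware of an earlier result that covers general data-dependent counts.

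We answer both questions. Our main contributions are as follows:

- We show that a single deterministic constant $\kappa$ governs the worst-case FWER of any filtering procedure with a monotone count. Its Bonferroni and Šidák versions are both valid exactly when $\kappa\le1$ (Section 3).
- We show that it always suffices to correct for the *pivotal* $p$-values, namely those that could complete a discovery on their own. This extends AdaFilter to arbitrary monotone hypotheses with arbitrary overlap, and gives new guarantees for AdaFilter itself (Section 4).
- We prove a lower bound on all valid counts and an oracle inequality for the pivotal count (Section 5).

Section 2 sets out the framework used in Sections 3–5. Section 6 gives an example in which the new procedure has power tending to one while that of AdaFilter tends to zero. Section 7 contains a discussion, and the proofs are in the appendices.

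## 2 The Filtering Framework

We first recall AdaFilter. Let $S_i=(n-u+1)P_{i(u)}$ and $F_i=(n-u+1)P_{i(u-1)}$. Given the set $I$ of unrejected features, AdaFilter-SeqBon rejects those $i\in I$ for which
$$
S_i<\sup\big\{t\in[0,\alpha]:\ t\,|\{l\in I:F_l<t\}|\le\alpha\big\},
$$
and repeats until nothing changes. AdaFilter-SeqSid does the same with $\tilde S_i=1-(1-P_{i(u)})^{n-u+1}$ and $\tilde F_i=1-(1-P_{i(u-1)})^{n-u+1}$, and with the constraint
$$
1-(1-t)^{|\{l\in I:\tilde F_l<t\}|}\le\alpha .
$$
The first iterations are called AdaFilter-Bon and AdaFilter-Sid. We denote the threshold of the latter by $\hat t_{\rm Sid}$.

Now let $E$ be any finite set of base hypotheses, with $p$-values $P=(P_e)_{e\in E}\in[0,1]^E$. Let $E_0$ index the true base nulls and put $E_1=E\setminus E_0$. We assume throughout:

> **(A)** The $P_e$, $e\in E_0$, are mutually independent, are jointly independent of $(P_e)_{e\in E_1}$, and satisfy $\Pr(P_e\le t)\le t$ for all $t\in[0,1]$.

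A *claim* is a collection $\mathcal C$ of subsets of $E$ that is closed under taking supersets, with $\varnothing\notin\mathcal C$ and $E\in\mathcal C$. Given claims $\mathcal C_1,\dots,\mathcal C_m$, we test the null hypotheses
$$
H_i:\ E_1\notin\mathcal C_i,\qquad i\in[m].
$$
PC nulls correspond to $\mathcal C_i=\{\omega\subseteq E:|\omega\cap B_i|\ge u\}$ with $|B_i|=n$. In the usual *disjoint model*, $E=[m]\times[n]$ and $B_i=\{i\}\times[n]$. Other examples are the claims that two nodes of a network are joined by a path of signals, or that a region contains a connected cluster of $k$ signals.

For $x\in[0,\infty]^E$, define
$$
\omega_x(t):=\{e:x_e\le t\},\qquad T_i(x):=\min\{t\in[0,\infty]:\omega_x(t)\in\mathcal C_i\}.
$$
For a PC null, $T_i(P)=P_{i(u)}$. We write $x^{e\to y}$ for $x$ with coordinate $e$ replaced by $y$.

**Definition 2.1 (Filtering procedure).** A *count* is a function $M(I,\omega)\in[0,\infty)$ of $I\subseteq[m]$ and $\omega\subseteq E$ that is nondecreasing in both sets and is at least $1$ whenever $\omega\in\mathcal C_i$ for some $i\in I$.

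Given $x\in[0,\infty]^E$ and $\lambda\in(0,\infty)$, start from $I=[m]$. Reject, and remove from $I$, all $i\in I$ such that
$$
T_i(x)\,M\big(I,\omega_x(T_i(x))\big)<\lambda .
$$
Repeat until nothing changes, and denote the rejection set by $\mathcal R(x;\lambda)$.

Let $\phi(t):=-\log(1-t)$, applied coordinatewise to vectors. At level $\alpha\in(0,1)$, the *Bonferroni version* outputs $\mathcal R(P;\alpha)$ and the *Šidák version* outputs $\mathcal R(\phi(P);\phi(\alpha))$.

Thus the two versions use the criteria $T_iM<\alpha$ and $1-(1-T_i)^M<\alpha$, where $T_i=T_i(P)$. A single-step procedure corresponds to a count that does not depend on $I$.

The AdaFilter-SeqBon criterion is equivalent to $S_i\,|\{l\in I:F_l\le S_i\}|<\alpha$, and similarly for AdaFilter-SeqSid. These two procedures are therefore the Bonferroni and Šidák versions for the count
$$
M_{\rm AF}(I,\omega):=(n-u+1)\,\big|\{i\in I:|\omega\cap B_i|\ge u-1\}\big| .
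$$

## 3 A Universal Šidák Correction for Filtering Procedures

Our main tool bounds the probability of an arbitrary rejection region by examining changes of one $p$-value at a time. Let $P^\circ$ denote $P$ with all its null coordinates replaced by $1$.

**Theorem 3.1 (Local Šidák inequality).** *Let $A\subseteq[0,1]^E$ be a Borel set. For $p\notin A$, define*
$$
c_e(p):=\sup\{y\in[0,p_e):p^{e\to y}\in A\},\qquad \sup\varnothing:=0 .
$$
*Suppose that $\prod_{e\in E}(1-c_e(p))\ge\gamma>0$ for every $p\notin A$. Then*
$$
\Pr(P\notin A\mid P^\circ)\ge\gamma\quad\text{almost surely on }\{P^\circ\notin A\}.
$$

When $A$ is the complement of a box, this is the classical Šidák bound for independent tests. The theorem is a continuous, biased analogue of a lemma of Simon (1983): a nonempty subset of $\{0,1\}^d$ whose points each have at most $s$ neighbours outside it has density at least $2^{-s}$ (see Ambainis and Vihrovs, 2014). For monotone events defined by one fixed threshold, the bound follows from the pivotal formula of Russo (1981). Our proof dispenses with monotonicity by embedding each null $p$-value in a running minimum, as in the theory of extremal processes (Dwass, 1964).

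To apply the theorem to a filtering procedure, define
$$
\kappa:=\sup\sum_{e\in D}y_e . \tag{3.1}
$$
The supremum is over all $x\in[0,\infty]^E$, all $D\subseteq E$ and all $y_e\in[0,x_e)$ such that
$$
\mathcal R(x^{e\to y_e};1)\not\subseteq\mathcal R(x;1)\quad\text{for every }e\in D .
$$
In words, $\kappa$ is the largest total of the values at which individual coordinates can trigger a new rejection. Let $W_{\rm Bon}(\alpha)$ and $W_{\rm Sid}(\alpha)$ be the suprema of the FWER of the two versions over all $E_0$ and all distributions satisfying (A).

**Theorem 3.2 (Worst-case FWER of filtering procedures).** *For every family of claims and every count, $\kappa\le|E|$, and the following hold.*

*(i) For every $\alpha\in(0,1)$,*
$$
\kappa\alpha(1-\kappa\alpha)\le W_{\rm Bon}(\alpha)\le W_{\rm Sid}(\alpha)\le1-(1-\alpha)^\kappa .
$$

*(ii) Suppose that the Šidák versions of finitely many filtering procedures, with constants $\kappa_\ell$ and levels $\alpha_\ell$, are applied to the same $p$-values. With probability at least $\prod_\ell(1-\alpha_\ell)^{\kappa_\ell}$, each of them rejects only hypotheses that it also rejects at $P^\circ$. On this event, none makes a false rejection.*

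Both outer bounds in (i) equal $\kappa\alpha+O(\alpha^2)$ as $\alpha\to0$. This answers our first question.

**Corollary 3.3 (Equivalence of the two corrections).** *For every filtering procedure, the following are equivalent:*

1. *the Bonferroni version controls the FWER at every level;*
2. *$\liminf_{\alpha\to0}W_{\rm Bon}(\alpha)/\alpha\le1$;*
3. *$\kappa\le1$;*
4. *the Šidák version controls the FWER at every level.*

*The Šidák version always makes every rejection that the Bonferroni version makes.*

In particular, the validity of Tran's procedures is a formal consequence of the validity of those of Wang et al. Hochberg's procedure escapes the corollary because its multiplicity decreases as more $p$-values become small.

## 4 A Pivotal Count for Arbitrary Monotone Hypotheses

We now construct a count that has $\kappa\le1$ for every family of claims.

**Definition 4.1 (Pivotal count).** For $I\subseteq[m]$ and $\eta\subseteq E$, the set of *pivotal* base hypotheses is
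$$
\partial_I\eta:=\{e\in E:\ \eta\notin\mathcal C_i\text{ and }\eta\cup\{e\}\in\mathcal C_i\text{ for some }i\in I\}.
$$
The *pivotal count* is
$$
M_{\rm piv}(I,\omega):=\max_{\eta\subseteq\omega}|\partial_I\eta| .
$$

This function is nondecreasing in both arguments. If $\omega\in\mathcal C_i$ for some $i\in I$, then adding the elements of $\omega$ one at a time reveals a pivotal element. Hence $M_{\rm piv}$ is a count.

**Theorem 4.2 (Validity of the pivotal count).** *For every family of claims and every count $M\ge M_{\rm piv}$, we have $\kappa\le1$. The Šidák version therefore controls the FWER at every level.*

For a PC claim, $\partial_{\{i\}}\eta$ equals $B_i\setminus\eta$ if $|\eta\cap B_i|=u-1$, and is empty otherwise. In the disjoint model it follows that
$$
M_{\rm piv}=M_{\rm AF}.
$$
This answers our second question: the exponent $(n-u+1)N$ counts pivotal $p$-values.

When the sets $B_i$ overlap, $M_{\rm AF}$ counts a shared $p$-value repeatedly. An easily computed alternative is
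$$
M_\cup(I,\omega):=\min\Big\{M_{\rm AF}(I,\omega),\ \Big|\bigcup\{B_i:i\in I,\ |\omega\cap B_i|\ge u-1\}\Big|\Big\},
$$
which satisfies $M_{\rm piv}\le M_\cup\le M_{\rm AF}$.

The maximum over subsets in Definition 4.1 is needed. Suppose that $m$ claims with $n=u=2$ share one non-null $p$-value equal to $\alpha/2$, and that their other $p$-values are uniform nulls. For large $m$, just before the threshold reaches $\alpha/2$, only the shared $p$-value is pivotal, with high probability. Using a multiplicity of one would give an FWER tending to one.

Theorems 3.2 and 4.2 also give new guarantees for the existing procedures.

**Corollary 4.3 (Further guarantees for AdaFilter).**

*(i) Shared $p$-values. For arbitrary sets $B_i\subseteq E$ of size $n$, AdaFilter-SeqSid controls the FWER at level $\alpha$. So does the Šidák version with count $M_\cup$, which makes all the same rejections and possibly more.*

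*(ii) Identifying the studies. In the disjoint model, for each feature $i$ rejected by AdaFilter-Sid, report the set*
$$
J_i:=\{j\in[n]:1-(1-P_{ij})^{n-u+1}<\hat t_{\rm Sid}\},
$$
*which has at least $u$ elements. With probability at least $1-\alpha$, $H_{ij}$ is false for every rejected $i$ and every $j\in J_i$.*

*(iii) All replicability levels. In the disjoint model, run AdaFilter-SeqSid at level $\alpha_u$ for each $u\in\{2,\dots,n\}$. The probability of any false rejection is at most $1-\prod_u(1-\alpha_u)$. This bound is sharp when $m\ge n-1$.*

By (ii), a single run of AdaFilter-Sid also gives simultaneous lower confidence bounds $|J_i|$ on the numbers of studies in which the rejected features have a signal. Part (ii) does not extend to AdaFilter-SeqSid. If every feature has $u<n$ zero $p$-values and $n-u$ uniform nulls, its final threshold is $\alpha$, and it would report a null study with probability tending to one as $m\to\infty$.

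Part (iii) applies to analyses such as Table 6.1 of Tran (2026), which reports four values of $u$ at level $0.05$ each. The worst-case joint FWER of four such runs under (A) is exactly $1-0.95^4\approx0.185$.

## 5 Optimality of the Pivotal Count

Tran (2026, Theorem 3.4) showed that the Šidák transformation is the best valid transformation of the AdaFilter statistics. We ask instead whether the count could be reduced. For $\eta\subseteq E$, write $I_\eta:=\{i:\eta\notin\mathcal C_i\}$ and $\partial\eta:=\partial_{[m]}\eta$.

**Theorem 5.1 (Lower bound on valid counts).** *Let $M$ be a count whose Bonferroni version controls the FWER at every level.*

*(i) For every $\eta\subseteq E$,*
$$
\sum_{e\in\partial\eta}\frac1{M(I_\eta,\eta\cup\{e\})}\le1 .
$$

*(ii) In the disjoint model, suppose that $M$ is invariant under relabelling the features and relabelling the studies within each feature. Then every rejection of its Šidák version is also made by AdaFilter-SeqSid.*

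Part (i) says that, in harmonic mean, a valid count is at least the number of pivotal $p$-values.

We next compare the pivotal count with an oracle that knows the joint distribution. Call $m^*>0$ an *effective multiplicity* if the fixed-threshold rule
$$
\text{reject }H_i\text{ when }T_i(P)\le1-(1-\alpha)^{1/m^*}
$$
has FWER at most $\alpha$ under the actual distribution. Let $q$ be the number of base hypotheses on which at least one true claim depends. For PC nulls with $u=n$, $q$ is at most the number of signals.

**Theorem 5.2 (Oracle inequality).** *Suppose that all base $p$-values are independent, with distribution functions that are concave on $[0,1]$. Let $m^*$ be any effective multiplicity and let $L>1$. With probability at least*
$$
1-\alpha-\frac1{L-1},
$$
*the Šidák version with count $M_{\rm piv}$ rejects every $H_i$ such that*
$$
T_i(P)<1-(1-\alpha)^{1/(Lm^*+q)} .
$$

The concavity condition allows uniform nulls and the usual normal shift alternatives. The bound does not involve the number, sizes or overlap of the claims. Up to a constant factor and the additive term $q$, the procedure learns the oracle multiplicity from the data.

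## 6 A Mediation Network

Replacing Bonferroni by Šidák changes a threshold only slightly. Counting shared $p$-values once can change its order of magnitude, as the following idealised example shows.

Consider $d$ exposures, $d$ mediators and $d$ outcomes, with $d$ even. The base hypotheses correspond to the $2d^2$ exposure–mediator and mediator–outcome edges. Each of the $d^3$ paths $(a,b,c)$ defines a PC null with $n=u=2$.

The edges have independent $\mathrm N(\theta_e,1)$ test statistics and two-sided $p$-values. We take $\theta_e=\sqrt{2r\log d}$ on the edges joining mediator $1$ to the first $d/2$ exposures and the first $d/2$ outcomes, and $\theta_e=0$ elsewhere. Power is the expected proportion of false PC nulls that are rejected.

**Theorem 6.1 (Power under overlap).** *Fix $\alpha\in(0,1)$ and $3/2<r<2$, and let $d\to\infty$.*

*(i) The power of the Šidák version with count $M_{\rm piv}$ or $M_\cup$ tends to one.*

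*(ii) The power of AdaFilter-SeqSid tends to zero. So does the power of applying the Holm–Šidák procedure (Holm, 1979) to the edges and reporting the paths whose two edges are rejected.*

A cross-screening rule in the style of Bogomolov and Heller (2018), designed and tuned for this network, may reach the same exponent. The pivotal count requires no such tuning.

## 7 Discussion

For filtering procedures with monotone counts, the Šidák correction needs no separate justification, since it is valid whenever the Bonferroni correction is. Validity reduces to the deterministic condition $\kappa\le1$. The pivotal count meets this condition for all monotone hypotheses, and AdaFilter is the special case of disjoint PC nulls.

These results have limits. Hypotheses may share $p$-values, but distinct null $p$-values must be independent. Theorem 5.1 concerns counts and does not assert admissibility among all procedures. Computing $M_{\rm piv}$ may be difficult for complicated claims, although any larger count can be used instead. It would be interesting to know which forms of dependence preserve Theorem 3.1.

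## Appendix A: Technical Lemmas

The first lemma is the usual step-down description of a sequentially rejective procedure (compare Goeman and Solari, 2010). Define
$$
M_j(x):=M\big(\{i:T_i(x)\ge T_j(x)\},\ \omega_x(T_j(x))\big)\ge1 .
$$

**Lemma A.1 (Step-down form).** *We have $i\in\mathcal R(x;\lambda)$ if and only if $T_j(x)M_j(x)<\lambda$ for every $j$ with $T_j(x)\le T_i(x)$. If $I=[m]\setminus\mathcal R(x;\lambda)$ is nonempty and $\sigma=\min_{i\in I}T_i(x)$, then $\sigma M(I,\omega_x(\sigma))\ge\lambda$.*

*Proof.* For fixed $I$, the map $t\mapsto tM(I,\omega_x(t))$ is nondecreasing. By induction, the rejection set after each iteration is an initial segment: if it contains $i$, it contains every $j$ with $T_j\le T_i$.

When $j$ is rejected, the current set $I$ therefore contains $\{i:T_i\ge T_j\}$, and so $T_jM_j<\lambda$. This proves necessity.

At termination, $I=\{i:T_i\ge\sigma\}$. An index $j\in I$ with $T_j=\sigma$ is not rejected, so $T_jM_j=\sigma M(I,\omega_x(\sigma))\ge\lambda$. Hence every $i\in I$ violates the stated condition. ∎

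We use four immediate consequences.

- **(P1)** $\mathcal R(cx;c\lambda)=\mathcal R(x;\lambda)$ for all $c>0$.
- **(P2)** Whether $i$ is rejected depends only on the sets $\omega_x(t)$ with $t\le T_i(x)$.
- **(P3)** Rejection of $i$ requires $T_i(x)<\lambda$. Changing coordinates within $[\lambda,\infty]$ therefore has no effect on $\mathcal R(x;\lambda)$.
- **(P4)** Reducing the count can only enlarge the rejection set. The same is true of passing from the Bonferroni to the Šidák version, because $M_j(\phi(P))=M_j(P)$ and $1-(1-t)^M\le Mt$ for $M\ge1$.

The next lemma is where monotonicity of the count is essential. It shows that a coordinate can trigger a new rejection only if it could do so starting from $\infty$.

**Lemma A.2 (Triggering coordinates).** *Let $x\in[0,\infty]^E$, and suppose that $I=[m]\setminus\mathcal R(x;1)$ is nonempty. Put*
$$
\sigma=\min_{i\in I}T_i(x),\qquad \eta=\{e:x_e<\sigma\},
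$$
*and let $\bar x$ equal $x$ on $\eta$ and $\infty$ elsewhere. Then:*

*(i) $\eta\notin\mathcal C_i$ for all $i\in I$.*

*Suppose further that $y<x_e$ and $\mathcal R(x^{e\to y};1)\cap I\ne\varnothing$. Then there exist $j\in I$ and $s$ with $y\le s<\min(\sigma,1)$ such that:*

*(ii) $\omega_x(s)\cup\{e\}\in\mathcal C_j$ and $sM(I,\omega_x(s))<1$;*

*(iii) $e\notin\eta$ and $j\in\mathcal R(\bar x^{e\to y};1)$.*

*Proof.* If $\eta\in\mathcal C_i$, then $T_i(x)\le\max_{e'\in\eta}x_{e'}<\sigma$, so $i\notin I$. This proves (i).

Put $z=x^{e\to y}$. Choose $j\in I$ minimising $T_j(z)$, and let $s=T_j(z)$. Since $z\le x$, we have $s\le\sigma$. The set $\mathcal R(z;1)$ is an initial segment that meets $I$, so it contains $j$. Also $I\subseteq\{i:T_i(z)\ge s\}$. Lemma A.1 and monotonicity of $M$ give
$$
sM(I,\omega_x(s))\le sM(I,\omega_z(s))\le sM_j(z)<1 .
$$
As $M_j(z)\ge1$, we have $s<1$. As $\sigma M(I,\omega_x(\sigma))\ge1$, we have $s<\sigma$.

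It follows that $\omega_x(s)\subseteq\eta\notin\mathcal C_j$, whereas $\omega_z(s)\in\mathcal C_j$. The vectors $x$ and $z$ differ only at $e$. Therefore $\omega_z(s)=\omega_x(s)\cup\{e\}$, $y\le s$ and $e\notin\eta$.

Finally, $z$ and $\bar x^{e\to y}$ have the same sets $\omega(t)$ for all $t\le s$. By (P2), $j\in\mathcal R(\bar x^{e\to y};1)$. ∎

## Appendix B: Proof of Theorem 3.1

Condition on the non-null $p$-values, so that $P^\circ=p^\circ$ is a fixed point outside $A$. By (A), the null $p$-values remain independent and valid. Put $\lambda=-\log\gamma$. The hypothesis says that $\sum_e\phi(c_e(p))\le\lambda$ for all $p\notin A$.

Suppose first that, for some $\varepsilon>0$, $\Pr(P_e=1)\ge\varepsilon$ for every $e\in E_0$. Fix a positive integer $K$. Let $V_{e,k}$, for $e\in E_0$ and $k\in[K]$, be independent variables in $[0,1]$ with
$$
\Pr(V_{e,k}>y)=\Pr(P_e>y)^{1/K},\qquad 0\le y<1 .
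$$
Using $1-v^{1/K}\le-(\log v)/K$, we obtain
$$
\Pr(V_{e,k}\le y)\le\frac{\phi(y)}K,\qquad \Pr(V_{e,k}<1)\le\frac{\log(1/\varepsilon)}K. \tag{B.1}
$$

Define a Markov chain by $Y^{(0)}=p^\circ$ and $Y_e^{(k)}=\min(Y_e^{(k-1)},V_{e,k})$ for $e\in E_0$, leaving the other coordinates fixed. Then $Y^{(K)}$ has the conditional distribution of $P$.

Suppose that $Y^{(k-1)}=p\notin A$. For $Y^{(k)}$ to lie in $A$, one of two things must happen.

- At least two coordinates change. By (B.1), this has probability at most $C/K^2$, where $C=|E|^2\log^2(1/\varepsilon)$.
- Exactly one coordinate $e$ changes, in which case $V_{e,k}\le c_e(p)$. By (B.1), the probability that this happens for some $e$ is at most $\sum_e\phi(c_e(p))/K\le\lambda/K$.

Consequently, for all large $K$,
$$
\Pr(P\notin A\mid P^\circ=p^\circ)\ge\Pr\big(Y^{(k)}\notin A\text{ for all }k\le K\big)\ge\Big(1-\frac\lambda K-\frac C{K^2}\Big)^K .
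$$
The right-hand side tends to $e^{-\lambda}=\gamma$ as $K\to\infty$.

In the general case, replace each null $p$-value by $1$ independently with probability $\varepsilon$. This preserves (A) and changes the probability of any event by at most $|E|\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix C: Proofs of Theorem 3.2 and Corollary 3.3

By Lemma A.2, every $y_e$ in (3.1) is less than $1$. Hence $\kappa\le|E|$.

*Proof of Theorem 3.2(ii).* Let $\mathcal R_\ell(p)$ be the output of the $\ell$th procedure at $p\in[0,1]^E$. Condition on $P^\circ=p^\circ$, and define the Borel set
$$
A:=\{p:\mathcal R_\ell(p)\not\subseteq\mathcal R_\ell(p^\circ)\text{ for some }\ell\}.
$$
Clearly $p^\circ\notin A$. For $p\notin A$, put
$$
c_{e,\ell}(p):=\sup\{y\in[0,p_e):\mathcal R_\ell(p^{e\to y})\not\subseteq\mathcal R_\ell(p)\}.
$$
Applying (P1) and (3.1) at $x=\phi(p)/\phi(\alpha_\ell)$ gives
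$$
\sum_e\phi(c_{e,\ell}(p))\le\kappa_\ell\,\phi(\alpha_\ell).
$$
Since $\mathcal R_\ell(p)\subseteq\mathcal R_\ell(p^\circ)$ for all $\ell$, we also have $c_e(p)\le\max_\ell c_{e,\ell}(p)$. Therefore $\sum_e\phi(c_e(p))\le\sum_\ell\kappa_\ell\phi(\alpha_\ell)$, and Theorem 3.1 applies with $\gamma=\prod_\ell(1-\alpha_\ell)^{\kappa_\ell}$.

It remains to check that no rejection at $p^\circ$ is false. If $i$ is rejected at $p^\circ$, then $T_i(p^\circ)<1$ by (P3). The set $\omega_{p^\circ}(T_i(p^\circ))$ then belongs to $\mathcal C_i$ and is contained in $E_1$. Thus $E_1\in\mathcal C_i$. ∎

*Proof of Theorem 3.2(i).* The last inequality is part (ii) for a single procedure, and the middle one follows from (P4).

For the first inequality, take $x$, $D\ne\varnothing$ and $(y_e)$ as in (3.1), and let $I$, $\eta$ and $\bar x$ be as in Lemma A.2. That lemma shows that $D\cap\eta=\varnothing$. Set $E_1=\eta$, so that $H_i$ is true for all $i\in I$. Define independent $p$-values as follows:

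- for $e\in\eta$, let $P_e=\min(\alpha x_e,1)$;
- for $e\in D$, let $P_e=\alpha y_e$ with probability $\alpha y_e$, and $P_e=1$ otherwise;
- for all other $e$, let $P_e=1$.

Assumption (A) holds. Suppose that exactly one $e\in D$ takes its smaller value. By (P1) and (P3),
$$
\mathcal R(P;\alpha)=\mathcal R(\bar x^{e\to y_e};1),
$$
and this set meets $I$ by Lemma A.2(iii). Writing $v=\alpha\sum_{e\in D}y_e$, we conclude that
$$
W_{\rm Bon}(\alpha)\ge\sum_{e\in D}\alpha y_e\prod_{e'\in D\setminus\{e\}}(1-\alpha y_{e'})\ge v(1-v).
$$
Letting $v\to\kappa\alpha$ proves the result. ∎

*Proof of Corollary 3.3.* Statement 1 trivially implies statement 2. The three inequalities of Theorem 3.2(i) give $2\Rightarrow3$, $4\Rightarrow1$ and $3\Rightarrow4$, respectively. The inclusion of rejection sets is (P4). ∎

## Appendix D: Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Take $x$, $D\ne\varnothing$ and $(y_e)$ as in (3.1). For each $e\in D$, let $j_e\in I$ and $s_e\ge y_e$ be given by Lemma A.2. Put $s=\max_{e\in D}s_e$. Then $s<\sigma$ and $sM(I,\omega_x(s))<1$.

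For each $e\in D$, we have $\omega_x(s)\subseteq\eta$, so $\omega_x(s)\notin\mathcal C_{j_e}$. On the other hand, $\omega_x(s)\cup\{e\}$ contains $\omega_x(s_e)\cup\{e\}$ and so belongs to $\mathcal C_{j_e}$. Thus $D\subseteq\partial_I\omega_x(s)$, and
$$
\sum_{e\in D}y_e\le s|D|\le sM_{\rm piv}(I,\omega_x(s))\le sM(I,\omega_x(s))<1 .
$$
Hence $\kappa\le1$, and Corollary 3.3 applies. ∎

*Proof of Corollary 4.3(i).* This follows from $M_{\rm piv}\le M_\cup\le M_{\rm AF}$, Theorem 4.2 and (P4). ∎

*Proof of Corollary 4.3(ii).* Consider the $mn$ claims
$$
\mathcal C_{ij}:=\{\omega:(i,j)\in\omega,\ |\omega\cap B_i|\ge u\}.
$$
If the claim $\mathcal C_{ij}$ is true, then $H_{ij}$ is false.

For this family, $B_i$ contains no pivotal element when $|\eta\cap B_i|<u-1$. Otherwise it contains at most $|B_i\setminus\eta|\le n-u+1$ of them. The single-step count $M_{\rm AF}([m],\omega)$ therefore dominates the pivotal count, and its Šidák version controls the FWER by Theorem 4.2.

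Here $T_{ij}=\max(P_{ij},P_{i(u)})$. This procedure rejects $(i,j)$ exactly when $1-(1-T_{ij})^{n-u+1}<\hat t_{\rm Sid}$. That condition says that AdaFilter-Sid rejects feature $i$ and that $j\in J_i$. ∎

*Proof of Corollary 4.3(iii).* The bound follows from Theorems 3.2(ii) and 4.2.

For sharpness, label $n-1$ of the features by $u=2,\dots,n$, and set the $p$-values of any other features to $1$. Give feature $u$ exactly $u-1$ signals, with $p$-values equal to zero. Let each of its null $p$-values independently equal $c_u$ with probability $c_u$, and $1$ otherwise, where
$$
0<c_u<1-(1-\alpha_u)^{1/(n-u+1)} .
$$

Suppose that some null $p$-value is less than $1$, and let $u$ be the smallest label for which this happens. In the analysis at replicability level $u$, the features with larger labels are rejected in the first iteration. Those with smaller labels have at most $u-2$ $p$-values below $1$ and do not pass the filter. The count is then $n-u+1$, so feature $u$ is falsely rejected.

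The joint FWER is therefore at least $1-\prod_u(1-c_u)^{n-u+1}$. Now let each $c_u$ increase to its upper bound. ∎

## Appendix E: Proof of Theorem 5.1

*Proof of (i).* Let $x$ equal $0$ on $\eta$ and $\infty$ elsewhere, so that $\mathcal R(x;1)=[m]\setminus I_\eta$. Take $e\in\partial\eta$ and $0<y_e<1/M(I_\eta,\eta\cup\{e\})$. By Lemma A.1, $\mathcal R(x^{e\to y_e};1)$ meets $I_\eta$. The sum in (i) is therefore at most $\kappa$, and $\kappa\le1$ by Corollary 3.3. ∎

*Proof of (ii).* Lemma A.1 evaluates the count only at pairs $(I,\omega)$ such that $\omega\in\mathcal C_i$ for all $i\notin I$ and $\omega\in\mathcal C_j$ for some $j\in I$. It suffices to show that $M\ge M_{\rm AF}$ at such pairs.

For each $i\in I$ with $|\omega\cap B_i|\ge u$, delete elements of $\omega\cap B_i$ until $u-1$ remain. Call the resulting set $\eta$. Then $I_\eta=I$ and $|\partial\eta|=M_{\rm AF}(I,\omega)$.

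The relabellings that fix $\eta$ also fix $I$, and they act transitively on $\partial\eta$. Hence $M(I,\eta\cup\{e\})$ is the same for all $e\in\partial\eta$. By (i), its value is at least $|\partial\eta|$. Taking $e$ to be an element deleted from $B_j$ gives
$$
M(I,\omega)\ge M(I,\eta\cup\{e\})\ge M_{\rm AF}(I,\omega). \qquad∎
$$

## Appendix F: Proof of Theorem 5.2

Put $X=\phi(P)$, $\lambda=\phi(\alpha)$, $b=\lambda/m^*$ and $a=b/L$. The survival function of $P_e$ is convex on $[0,1]$ and vanishes at $1$. Thus $\Pr(P_e>y)/(1-y)$ is nonincreasing in $y$, and so
$$
\Pr(X_e>b)\le e^{-(b-a)}\Pr(X_e>a). \tag{F.1}
$$

Let $I_0$ index the true nulls $H_i$, and put $\tau=\min_{i\in I_0}T_i(X)$, with $\min\varnothing=\infty$. By the definition of $m^*$, $\Pr(\tau\le b)\le\alpha$. Consider the event
$$
G:=\{\tau\le a\}\cup\{|\partial_{I_0}\omega_X(a)|>Lm^*\},
$$
which is determined by $\omega_X(a)$.

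Condition on a value of $\omega_X(a)$ for which $G$ occurs. If $\tau\le a$, then $\tau\le b$. Otherwise there are more than $Lm^*$ pivotal elements, all outside $\omega_X(a)$, and $\tau\le b$ if any one of them has $X_e\le b$. By independence and (F.1), in either case
$$
\Pr(\tau\le b\mid\omega_X(a))\ge1-e^{-Lm^*(b-a)}=1-e^{-(L-1)\lambda}.
$$
Since $\lambda\ge\alpha$ and $1-e^{-v}\ge v/(1+v)$, it follows that
$$
\Pr(G)\le\frac{\alpha}{1-e^{-(L-1)\alpha}}\le\alpha+\frac1{L-1}.
$$

Suppose that $G$ does not occur. Then $\omega_X(a)\notin\mathcal C_i$ for all $i\in I_0$. Hence $\partial_{I_0}\eta\subseteq\partial_{I_0}\omega_X(a)$ for every $\eta\subseteq\omega_X(a)$. The true claims contribute at most $q$ further pivotal elements, so
$$
M_{\rm piv}([m],\omega_X(a))\le Lm^*+q .
$$
As $\lambda/(Lm^*+q)\le a$, every $i$ with $T_i(X)<\lambda/(Lm^*+q)$ is rejected in the first iteration. ∎

## Appendix G: Proof of Theorem 6.1

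For fixed $C,\beta>0$, the two-sided normal critical value at level $Cd^{-\beta}$ is $(1+o(1))\sqrt{2\beta\log d}$. A non-null edge therefore satisfies
$$
\Pr(P_e\le Cd^{-\beta})\to\begin{cases}1,&\beta<r,\\0,&\beta>r.\end{cases} \tag{G.1}
$$

*Proof of (i).* By (P4), it suffices to consider $M_\cup$. Choose $\beta\in(3/2,r)$ and put $t=d^{-\beta}$. Let $V$ be the number of null edges in $\omega_P(t)$, so that $\mathbb E V\le2d^2t$.

At most $1+V$ mediators have an edge in $\omega_P(t)$, and each mediator has $2d$ edges. Hence
$$
\mathbb E\big[tM_\cup([m],\omega_P(t))\big]\le2dt+4d^3t^2\to0 .
$$
With probability tending to one, every path with $T_i\le t$ is therefore rejected in the first iteration. By (G.1), the power tends to one. ∎

*Proof of (ii).* Let $\tau<\alpha$ be the largest value of $T_i$ among the paths rejected by AdaFilter-SeqSid. Let $K$ be the number of exposures $a\le d/2$ whose edge to mediator $1$ has $p$-value at most $\tau$, with $K=0$ if nothing is rejected. The proportion of false PC nulls rejected is at most $2K/d$.

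Let $J$ be the number of outcomes $c>d/2$ whose edge from mediator $1$ has $p$-value above $\alpha$. With probability tending to one, $J\ge(1-\alpha)d/4$.

The $KJ$ paths joining these exposures and outcomes through mediator $1$ have $T_i>\tau$ and pass the filter at $\tau$. Lemma A.1 then gives $\tau KJ<\phi(\alpha)$. Fix $\delta>0$. If $K\ge\delta d$ and $J\ge(1-\alpha)d/4$, then $\tau\le Cd^{-2}$ for a constant $C=C(\alpha,\delta)$. At least $\delta d$ non-null edges must then have $p$-values at most $Cd^{-2}$. By (G.1) and Markov's inequality, this has probability tending to zero. Thus $K/d\to0$ in probability, and the power tends to zero.

Finally, with probability tending to one, at least $(1-\alpha)d^2$ null edges have $p$-values above $\alpha$. The Holm–Šidák procedure never rejects these edges, so it rejects only edges with $p$-values at most $\phi(\alpha)/\{(1-\alpha)d^2\}$. By (G.1), its power also tends to zero. ∎
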